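# Distributed Resource Allocation under Observed Switching among $r$ Graphs: A Switched Chebyshev Algorithm and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how fast equality-coupled resource allocation can be solved when the network switches arbitrarily among $r$ connected undirected weighted graphs. The nonzero Laplacian eigenvalues lie in a known interval with endpoint ratio $\chi$, and the agents observe which graph is active. A Chebyshev recursion with separate auxiliary variables for each graph is proposed. For the averaging problem, it is exactly minimax optimal over networks of all sizes, for every switching signal and every horizon. This holds even against algorithms that know the future signal and send messages of unlimited size. The optimal convergence factor under the worst signal is $e^{-\gamma}$, where $\tanh(\gamma/2)\tanh(r\gamma/2)=1/\chi$. For $l$-smooth convex costs in unrestricted dimension and $\chi\ge2$, an accelerated version is optimal for every signal, up to an absolute constant, among linear-span algorithms with feasible outputs. From initial distance $R$, a small objective error $\varepsilon$ then takes $\Theta\big(\sqrt{\chi\min\{r,\chi\}\,lR^2/\varepsilon}\big)$ rounds in the worst case. No dwell time is assumed.

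**Index Terms**—Resource allocation, switching topologies, Chebyshev acceleration, minimax optimality, multi-agent systems.

## I. Introduction

In distributed resource allocation, agents divide a fixed supply at minimum total cost while communicating only with their neighbors. Laplacian gradient methods solve this problem on fixed and dynamic networks [1], [2], and Mirror-EXTRA improves the guarantees on fixed networks [3]. Li, Shi, Qin and Wang [4] recently proposed an event-triggered variant for networks that switch among finitely many connected graphs. They state convergence for convex costs and a linear rate for strongly convex costs. Their model leaves a basic question open: how many communication rounds does such switching make necessary?

The answer is known at two extremes. On a fixed graph with Laplacian condition number $\chi$, Chebyshev acceleration [5] gives the optimal network factor $\sqrt\chi$ [6], [7]. If the graph may change without restriction, the optimal factor is $\chi$ [8], [9]. It remains $\chi$ when only two edges change per round [10]. Conjugate gradients with a variable preconditioner lose their acceleration in the same way [11].

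Li and Lin [12] observe that it is unclear how to extend Chebyshev acceleration to time-varying graphs. Convergence conditions for the classical recurrence under switching appear in [13]. Acceleration has been recovered under additional structure, such as a common connected subgraph [14], small Markovian changes [10], or slow variation [15]. With dwell time $\tau$, restarting at each detected change gives the factor $\sqrt\chi+\chi/\tau$ [15].

These results do not settle the model of [4]. Its graphs may change completely at every round, but there are only $r$ of them, whereas the lower bound in [8] uses on the order of $\chi$ graphs. The evident upper bounds are $\chi$, and $r\sqrt\chi$ from running a separate Chebyshev iteration for each graph. This paper shows that the correct factor is $\sqrt{\chi\min\{r,\chi\}}$ when the active graph is observed. The contributions are as follows.

1. A switched Chebyshev recursion is constructed. For averaging, it reduces the error by an explicit factor $1/N(T)$ in $T$ rounds, with one broadcast per agent per round. For every signal, no distributed algorithm has a better guarantee over all networks with the given spectral bounds (Theorem 1).
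2. The optimal averaging rate under the worst signal is found in closed form, and cyclic switching is shown to be asymptotically worst (Theorem 2). The formula gives the Chebyshev rate at $r=1$ and the unaccelerated rate as $r\to\infty$.
3. For smooth convex costs and $\chi\ge2$, the minimax objective error of feasible linear-span algorithms is $\Theta\big(lR^2/(1+\ln N(T))^2\big)$ for every signal. For strongly convex costs with condition number at least $2$, the optimal exponent is determined up to a constant factor (Theorems 3 and 4).

The lower bounds place no limit on the number of agents or, in Theorem 4, on the number of resources. They count rounds and hold under any triggering rule.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $e_j$ is a coordinate vector, and $\mathbf 1$ is the all-one vector. An $n\times n$ matrix acts on $\mathbb R^{nm}$ through its Kronecker product with $I_m$. The matrix $P=I-\mathbf 1\mathbf 1^T/n$ projects onto the zero-sum subspace, whose orthogonal complement is the consensus subspace. The symbol $\asymp$ means equality up to absolute positive factors.

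## II. Preliminaries

Agent $i\in\{1,\dots,n\}$ privately holds a demand $C_i\in\mathbb R^m$ and a convex cost $g_i$ with $l$-Lipschitz gradient. The problem is

$$\min\ G(X)=\sum_{i=1}^n g_i(X_i)\qquad\text{s.t.}\quad\sum_{i=1}^nX_i=\sum_{i=1}^nC_i. \tag{1}$$

An optimal solution is assumed to exist. Let $X^*$ be the one closest to $C=\operatorname{col}(C_1,\dots,C_n)$, and put $R=\|C-X^*\|$ and $G^*=G(X^*)$. The *averaging problem* is the case $g_i(x)=\|x\|^2/2$, in which each $X_i^*$ is the mean demand.

A network consists of $r$ undirected graphs on the agents, with nonnegative weights $w^p_{ij}$ and Laplacians $L_1,\dots,L_r$. Fix $0<\lambda_x<\lambda_d$. The network is *admissible* if every $L_p$ has its spectrum on $\mathbf 1^\perp$ in $[\lambda_x,\lambda_d]$. Define

$$\chi=\frac{\lambda_d}{\lambda_x},\qquad a=\frac{\chi+1}{\chi-1},\qquad b=\sqrt{a^2-1}=\frac{2\sqrt\chi}{\chi-1}.$$

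After a common rescaling of the weights, $[\lambda_x,\lambda_d]=[a-1,a+1]$. Then $A_p=aI-L_p$ is symmetric, satisfies $A_p\mathbf 1=a\mathbf 1$, and has norm at most $1$ on $\mathbf 1^\perp$.

In round $k=1,2,\dots$, the graph $\delta(k)\in\{1,\dots,r\}$ is active. The signal $\delta$ is arbitrary. In the proposed algorithms, an agent knows the spectral bounds and its own weights, and learns $\delta(k)$ at the start of round $k$.

The lower bounds concern two larger classes of algorithms. In both, all graphs and the entire signal may be known in advance.

- A *distributed algorithm* performs arbitrary local computations and sends arbitrary messages along the active edges. It may be randomized, in which case errors are measured in root mean square.
- A *linear-span algorithm*, as in [6], [8], gives agent $i$ a memory subspace, initially $\operatorname{span}\{C_i\}$. Between rounds, the agent may add any number of gradients or proximal points of $g_i$, evaluated at vectors in its memory. In a round, it receives the memories of its neighbors. Its output lies in its memory.

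We use the extremal property of Chebyshev polynomials [16]: if a real polynomial of degree at most $q$ is bounded by $1$ in absolute value on $[-1,1]$, then its absolute value at $a\ge1$ is at most $\cosh(q\operatorname{arccosh}a)$.

Hard networks will be built from graphs with vertex masses. A *mass graph* has masses $\pi_s>0$ and symmetric edge weights $c_{st}\ge0$. Its operator

$$(\mathcal Lf)_s=\pi_s^{-1}\sum_tc_{st}(f_s-f_t)$$

is self-adjoint in $\ell^2(\pi)$, with quadratic form $\sum_{\{s,t\}}c_{st}(f_s-f_t)^2$. Its *nontrivial spectrum* is the spectrum on functions of mean zero.

**Lemma 1.** Suppose $r$ mass graphs have the same vertices and masses, and their nontrivial spectra lie in $[\lambda,\Lambda]$ with $\lambda>0$ and $\Lambda/\lambda<\chi$. Then there are arbitrarily large admissible networks whose agents form classes indexed by the vertices, with class fractions arbitrarily close to the normalized masses. In graph $p$, agents of different classes are adjacent only if their classes are adjacent in mass graph $p$.

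*Proof.* Rescale the weights so that the spectra lie in $(\lambda_x,\lambda_d)$. This persists when the masses are replaced by nearby rational numbers. Multiplying masses and weights by a common integer leaves the operators unchanged, so the masses may be taken to be large integers.

Place $\pi_s$ agents in class $s$. For each mass graph, join agents of classes $s\ne t$ with weight $c_{st}/(\pi_s\pi_t)$. On vectors constant on classes, the resulting Laplacian acts as $\mathcal L$. A zero-sum vector supported on class $s$ is an eigenvector with eigenvalue $\mathcal L_{ss}\le\lambda_d$. Adding a clique of weight $(\lambda_d-\mathcal L_{ss})/\pi_s$ on that class raises this eigenvalue to $\lambda_d$ and changes no other. ∎

## III. Main Results

The recursion in [4] accumulates the information from all graphs in one auxiliary variable. Here each graph has its own variables $Z_p$ and $Y_p$, which are frozen while that graph is inactive. Start from $U(0)=C$ and $Z_p(0)=Y_p(0)=0$. In round $k$, with $p=\delta(k)$, set

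$$
\begin{aligned}
Z_p(k)&=U(k-1)+Y_p(k-1),\\
Y_p(k)&=A_pZ_p(k),\\
U(k)&=Y_p(k)-Z_p(k-1).
\end{aligned}\tag{2}
$$

Each agent also runs the scalar version of (2), starting from $N(0)=1$ and $\sigma_p(0)=0$:

$$\sigma_p(k)=N(k-1)+a\sigma_p(k-1),\qquad N(k)=a\sigma_p(k)-\sigma_p(k-1). \tag{3}$$

The output is $X(k)=U(k)/N(k)$. Table I gives the local form.

**TABLE I: Switched Chebyshev algorithm for agent $i$**

| Step | Description |
|---|---|
| Input | $U_i=C_i$ and $N=1$. For all $p$, $Z_{p,i}=Y_{p,i}=0$ and $\sigma_p=0$. |
| 1 | Observe $p=\delta(k)$ and broadcast $Z_i^+=U_i+Y_{p,i}$. |
| 2 | $Y_{p,i}\leftarrow aZ_i^+-\sum_jw^p_{ij}(Z_i^+-Z_j^+)$. |
| 3 | $U_i\leftarrow Y_{p,i}-Z_{p,i}$, then $Z_{p,i}\leftarrow Z_i^+$. |
| 4 | Update $\sigma_p$ and $N$ by (3), output $U_i/N$, and return to Step 1. |

We call $N(k)$ the *gain* of the signal $\delta(1),\dots,\delta(k)$. To describe it, index $\mathbb R^{r+1}$ by $0,\dots,r$. Let $B_p$ act as $\left(\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right)$ on coordinates $0,p$ and as the identity elsewhere. Then (3) reads

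$$\operatorname{col}\big(N(k),b\sigma_1(k),\dots,b\sigma_r(k)\big)=B_{\delta(k)}\cdots B_{\delta(1)}e_0. \tag{4}$$

The matrices $B_p$ are nonnegative and symmetric, and they preserve the form $f_0^2-\sum_{p\ge1}f_p^2$. Thus $N(k)$ is strictly increasing, reversing a signal preserves its gain, and

$$N(k)^2=1+b^2\sum_p\sigma_p(k)^2. \tag{5}$$

*Remark 1.* For a constant signal, (2) is the classical Chebyshev iteration. If no graph is repeated, it is the ordinary Laplacian iteration and $N(k)=a^k$. In general it evaluates a polynomial in noncommuting matrices. For example, the signal $1,2,1$ gives $U(3)=(A_1A_2A_1+A_1^2-I)C$.

**Lemma 2.** On an admissible network, the linear map $C\mapsto X(k)$ is the identity on the consensus subspace. It maps the zero-sum subspace into itself with norm at most $1/N(k)$.

*Proof.* Both subspaces are invariant under every $A_p$. On the consensus subspace, (2) reduces to (3), which proves the first claim. For zero-sum $C$, consider the energy

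$$V(k)=\|U(k)\|^2+\sum_{p=1}^r\big(\|Z_p(k)\|^2-\|A_pZ_p(k)\|^2\big). \tag{6}$$

Let $p=\delta(k)$, $Z=Z_p(k-1)$ and $Z^+=Z_p(k)$. Then $U(k-1)=Z^+-A_pZ$ and $U(k)=A_pZ^+-Z$. Since $A_p$ is symmetric, the terms of (6) involving $U$ and $Z_p$ sum to

$$\|Z\|^2+\|Z^+\|^2-2\langle Z,A_pZ^+\rangle$$

both before and after the round. Hence $V(k)=\|C\|^2$. Each term of the sum in (6) is nonnegative on the zero-sum subspace, so $\|U(k)\|\le\|C\|$. ∎

To show that this bound cannot be improved, we construct for each signal a family of trees that delay information for exactly the required time.

**Lemma 3.** Fix a signal of length $T\ge0$ with gain $N$, and a mass $\pi_0>0$. There are masses $\pi_1,\dots,\pi_{T+1}$ and $r$ weighted trees on $\{0,\dots,T+1\}$ such that:

(a) $\sum_{t\ge1}\pi_t=N$ and $\pi_{T+1}=1/N$;

(b) for $1\le k\le T$, tree $\delta(k)$ has no edge between a vertex smaller than $k$ and a vertex larger than $k$;

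(c) every tree has nontrivial spectrum in $[a-1,(a+1)(1+N/\pi_0)]$.

*Proof.* Let $\tilde N(t)$ be the gain of $\delta(T),\delta(T-1),\dots,\delta(t+1)$. Put

$$F(t)=\frac{\tilde N(t)}{N(t)}\quad(0\le t\le T),\qquad F(T+1)=0,\qquad\pi_t=F(t-1)-F(t).$$

The function $F$ is strictly decreasing, with $F(0)=N$ and $F(T)=1/N$. The masses are therefore positive and satisfy (a).

Fix $p$, and let $t_1<\dots<t_q$ be the rounds in which $p$ is active. In tree $p$, the parent $t^-$ of a vertex $t\ge1$ is the largest $t_j<t$, or $0$ if there is none. This gives (b). The tree consists of the path $0,t_1,\dots,t_q$ with leaves attached.

Write $\sigma_j=\sigma_p(t_j)$ and $\sigma_0=\sigma_{-1}=0$. Let $\tau_j$ be the corresponding variable of the reversed signal just after it has processed round $t_j$, and put $\tau_{q+1}=0$. By (3),

$$
\begin{aligned}
N(t_j-1)&=\sigma_j-a\sigma_{j-1},&N(t_j)&=a\sigma_j-\sigma_{j-1},\\
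\tilde N(t_j)&=\tau_j-a\tau_{j+1},&\tilde N(t_j-1)&=a\tau_j-\tau_{j+1}.
\end{aligned}\tag{7}
$$

In particular, $N(t_j)=aN(t_j-1)+b^2\sigma_{j-1}$ and $N(t_j-1)=aN(t_j)-b^2\sigma_j$. Substitution gives

$$
\begin{aligned}
\pi_{t_j}N(t_j)&=F(t_j-1)N(t_j)-\tilde N(t_j)=b^2\big(\tau_j+\sigma_{j-1}F(t_j-1)\big),\\
\pi_{t_j}N(t_j-1)&=\tilde N(t_j-1)-F(t_j)N(t_j-1)=b^2\big(\tau_{j+1}+\sigma_jF(t_j)\big).
\end{aligned}\tag{8}
$$

A leaf $t$ attached to $0$ receives edge weight $c_t=a\pi_t$. If $q=0$, this defines the whole tree. Otherwise define positive numbers on the subtree rooted at $t_1$ as follows.

| Vertex $t$ | $h_t$ | $\bar h_t$ | $\varphi_t$ |
|---|---|---|---|
| $t=t_j$ | $\sigma_j+\sigma_{j-1}$ | $\sigma_j-\sigma_{j-1}$ | $\pi_tN(t_j)$ |
| leaf attached to $t_j$ | $(a+1)\sigma_j$ | $(a-1)\sigma_j$ | $b^2\sigma_j\pi_t$ |

With $h_0=\bar h_0=0$, each of these vertices satisfies

$$d_t:=h_t-h_{t^-}=\bar h_t+\bar h_{t^-}>0.$$

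Indeed, both expressions equal $\sigma_j-\sigma_{j-2}$ at $t_j$, and both equal $a\sigma_j-\sigma_{j-1}$ at a leaf. Give the edge $\{t,t^-\}$ the weight $c_t=\varphi_t/d_t$.

Let $\psi_t$ be the sum of $\varphi$ over the children of $t$. For $j<q$, the leaves attached to $t_j$ have total mass $F(t_j)-F(t_{j+1}-1)$. Hence (8) gives

$$\psi_{t_j}=b^2\sigma_j\big(F(t_j)-F(t_{j+1}-1)\big)+b^2\big(\tau_{j+1}+\sigma_jF(t_{j+1}-1)\big)=\pi_{t_j}N(t_j-1).$$

The same conclusion holds for $j=q$, where the leaves have mass $F(t_q)$ and $\tau_{q+1}=0$. At a leaf, $\psi_t=0$. By (7), every vertex of the subtree therefore satisfies

$$\varphi_t-\psi_t=(a-1)\pi_th_t,\qquad\varphi_t+\psi_t=(a+1)\pi_t\bar h_t. \tag{9}$$

Let $f_0=0$. The inequality $(x+y)^2/(\alpha+\beta)\le x^2/\alpha+y^2/\beta$ yields

$$\frac{f_t^2}{h_t}-\frac{f_{t^-}^2}{h_{t^-}}\le\frac{(f_t-f_{t^-})^2}{d_t}\le\frac{f_t^2}{\bar h_t}+\frac{f_{t^-}^2}{\bar h_{t^-}}.$$

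At $t=t_1$ the two terms with denominators $h_0,\bar h_0$ are omitted, and equality holds. Multiply by $\varphi_t$, sum over the subtree, and use (9). Adding the leaves attached to $0$ gives

$$(a-1)\sum_t\pi_tf_t^2\le\sum_{t\ge1}c_t(f_t-f_{t^-})^2\le(a+1)\sum_t\pi_tf_t^2. \tag{10}$$

Finally, let $\bar f$ be the $\pi$-weighted mean of $f$ over all vertices. Since $f$ is supported on mass at most $N$, the Cauchy–Schwarz inequality gives

$$\frac{\pi_0}{\pi_0+N}\sum_t\pi_tf_t^2\le\sum_t\pi_t(f_t-\bar f)^2\le\sum_t\pi_tf_t^2.$$

Every function of mean zero equals $f-\bar f$ for some $f$ with $f_0=0$. Thus (10) implies (c). ∎

**Theorem 1.** Fix $\chi>1$, a switching signal and a horizon $T$. For the averaging problem,

$$\inf_{\text{distributed algorithms}}\ \sup_{\substack{n,\ \text{admissible networks},\\ C\ne X^*}}\frac{\|X(T)-X^*\|}{\|C-X^*\|}=\frac1{N(T)}.$$

Algorithm (2)–(3) attains this value for all $T$ simultaneously, and all its outputs are feasible.

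*Proof.* Lemma 2 gives feasibility and the upper bound.

For the lower bound, take $1<\chi'<\chi$ and let $N'$ be the gain computed with $\chi'$. Apply Lemma 3 with $\chi'$, choosing $\pi_0$ so large that $\chi'(1+N'/\pi_0)<\chi$. Lemma 1 turns the trees into an admissible network. Denote its class fractions by $\omega_0,\dots,\omega_{T+1}$.

Consider two inputs. All agents of class $0$ have demand $e_1$ in the first and $-e_1$ in the second. All other demands are zero. Then

$$X_i^*=\pm\omega_0e_1,\qquad\|C-X^*\|^2=n\omega_0(1-\omega_0).$$

By Lemma 3(b) and induction, after round $k$ the states of classes larger than $k$ do not depend on the sign. For a randomized algorithm, this holds for each realization of its randomness. Thus class $T+1$ has the same outputs on both inputs.

Averaged over the two signs, the squared error of each agent in that class is at least $\omega_0^2$. For one of the inputs,

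$$\frac{\|X(T)-X^*\|^2}{\|C-X^*\|^2}\ge\frac{\omega_0\,\omega_{T+1}}{1-\omega_0}.$$

By Lemma 3(a), the right side can be made arbitrarily close to $\pi_0/\big((\pi_0+N')N'^2\big)$. Let $\pi_0\to\infty$ and then $\chi'\to\chi$. The gain is a polynomial in $a$, so $N'\to N(T)$. ∎

Theorem 1 reduces the study of the worst signal to products of the matrices $B_p$. Their smallest growth rate can be found exactly. The proof uses a weighted geometric mean as an antinorm, in the sense of [17].

**Theorem 2.** Let $\gamma>0$ be the unique solution of

$$\tanh\frac\gamma2\,\tanh\frac{r\gamma}2=\frac1\chi. \tag{11}$$

Every signal with values in $\{1,\dots,r\}$ satisfies $N(T)\ge\cosh(\gamma T)$. The cyclic signal $1,2,\dots,r,1,2,\dots$ satisfies $N(T)\le e^{\gamma T}$. Consequently, the minimax averaging error of Theorem 1 under the worst signal lies between $e^{-\gamma T}$ and $2e^{-\gamma T}$. For $\chi\ge2$,

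$$2\le\gamma\sqrt{\chi\min\{r,\chi\}}\le4. \tag{12}$$

*Proof.* Put $\rho=e^\gamma$. Equation (11) is equivalent to $a=(\rho^{r+1}+1)/(\rho+\rho^r)$. Hence $\rho>a$ and $(\rho-a)(\rho^r-a)=b^2$. The number $u_*=(\rho-a)/b$ therefore satisfies

$$a+bu_*=\rho,\qquad a+b/u_*=\rho^r. \tag{13}$$

Choose $\alpha,\beta>0$ with $\alpha+r\beta=1$ and $\alpha(1-a/\rho)=\beta(1-a/\rho^r)$. For positive $f\in\mathbb R^{r+1}$, let $\Psi(f)=f_0^\alpha\prod_{p\ge1}f_p^\beta$. With $u=f_p/f_0$,

$$\frac{\Psi(B_pf)}{\Psi(f)}=(a+bu)^\alpha(a+b/u)^\beta.$$

The logarithm of the right side is convex in $\ln u$, and its derivative vanishes at $u_*$. Thus $\Psi(B_pf)\ge\rho^{\alpha+r\beta}\Psi(f)=\rho\Psi(f)$ for every $p$.

Start from $f(0)=\operatorname{col}(1,r^{-1/2},\dots,r^{-1/2})$ and set $f(k)=B_{\delta(k)}f(k-1)$. The identity $f_0^2=\sum_{p\ge1}f_p^2$ is preserved. The arithmetic–geometric mean inequality then gives $\Psi(f(k))\le r^{-r\beta/2}f_0(k)$, with equality at $k=0$. Hence $f_0(T)\ge\rho^T$.

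On the other hand, $f_0(T)=\langle B_{\delta(1)}\cdots B_{\delta(T)}e_0,f(0)\rangle$. Applying (5) to the reversed signal and using Cauchy–Schwarz gives

$$e^{\gamma T}\le f_0(T)\le N(T)+\sqrt{N(T)^2-1}.$$

This is equivalent to $N(T)\ge\cosh(\gamma T)$.

For the cyclic signal, start instead from $\operatorname{col}(1,u_*,u_*\rho,\dots,u_*\rho^{r-1})$, which dominates $e_0$ entrywise. By (13), each round multiplies this vector by $\rho$ and cyclically shifts its last $r$ entries. Since the $B_p$ are nonnegative, $N(T)\le\rho^T$.

To prove (12), put $y=\gamma/2$. If $\chi\ge2$, then $\tanh^2y\le1/2$, so $y<1$. The bounds $\tanh(1)\min\{z,1\}\le\tanh z\le\min\{z,1\}$ give $1/\chi\le y\min\{1,ry\}\le2/\chi$, which implies (12). ∎

*Remark 2 (Observing the active graph).* An agent only needs to recognize which earlier rounds used the current graph. If its own weights differ among the $r$ graphs, it can do so without communication.

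Some such information is necessary for standard linear methods. Suppose a method preserves consensus and combines Laplacian products with common scalar coefficients fixed independently of the graphs and of $\delta$. Run it on two multiples of the complete graph, with nonzero eigenvalues $a-1$ and $a+1$. Its error factor is $\Phi(x_1,\dots,x_T)$ with $x_k=\pm1$, where $\Phi$ is affine in each variable and $\Phi(a,\dots,a)=1$. An affine function satisfies $|f(a)|\le a\max|f(\pm1)|$. Hence some signal gives $|\Phi|\ge a^{-T}$, the unaccelerated rate.

*Remark 3 (Event-triggered communication).* Agent $i$ may broadcast $Z_{p,i}/\sigma_p$ only when it differs enough from the last value sent *in the same graph*. Its current neighbors are exactly the agents that received that value. Suppose the stacked error of these stored values is at most $\epsilon(k)$.

The Laplacian term in Step 2 then acquires a zero-sum error of norm at most $(a+1)\sigma_p(k)\epsilon(k)\le\sqrt\chi N(k)\epsilon(k)$. This error is added to $U$ twice: immediately, and just before the next round of graph $p$. Since $\sqrt V$ is a seminorm on zero-sum states, feasibility is preserved and

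$$\|X(T)-X^*\|\le\frac{R+2\sqrt\chi\sum_{k\le T}N(k)\epsilon(k)}{N(T)}.$$

Any triggering rule with $\sum_kN(k)\epsilon(k)<\infty$ therefore retains the optimal averaging rate. No bound on the number of saved messages is claimed.

We now turn to general convex costs. For a block of consecutive rounds, let $T_p$ be the number of occurrences of graph $p$, and put $S=\sum_pT_p^2$. Divide the signal into *epochs*, ending each epoch as soon as its value of $S$ is at least $4\chi$. Let $K(T)$ be the number of epochs completed by round $T$. Every agent can compute this division online.

**Lemma 4.** The gain $N$ of any block satisfies

$$\sqrt{1+b^2S}\le N\le e^{b^2S/2}. \tag{14}$$

Every complete epoch has gain greater than $4$. If $\chi\ge2$, the gain of every complete or incomplete epoch is bounded by an absolute constant, also when it is computed with $3\chi/4$ in place of $\chi$. Moreover, for $\chi\ge2$,

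$$K(T)+1\asymp1+\ln N(T). \tag{15}$$

*Proof.* By (3), $\sigma_p\ge T_p$, so (5) gives the lower bound in (14).

For the upper bound, run (2) with $C=1$ and scalars $x_p$ in place of $A_p$. The final $U$ is a polynomial of degree at most $T_p$ in $x_p$. Conservation of (6) bounds it by $1$ on $[-1,1]^r$, and its value at $(a,\dots,a)$ is $N$. Apply the Chebyshev extremal property to one variable at a time. Since $\theta=\operatorname{arccosh}a\le b$, this gives $N\le\prod_p\cosh(T_p\theta)\le e^{b^2S/2}$.

As $b^2\ge4/\chi$, a complete epoch has gain at least $\sqrt{17}$. One round increases $\sqrt S$ by at most $1$, so every epoch has $S\le9\chi$. For $\chi\ge2$, the value of $b^2$ computed with either $\chi$ or $3\chi/4$ is at most $48/\chi$. Thus (14) bounds the gain by an absolute constant.

Finally, (4), (5) and Cauchy–Schwarz show that concatenating blocks with gains $N_1,N_2$ gives a gain between $N_1N_2$ and $2N_1N_2$. Applying this to the epochs proves (15). ∎

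Let $M_j$ be the linear map of Lemma 2 obtained by restarting (2)–(3) in epoch $j$, and put $Q_j=I-M_j$. The outer iteration below combines Nesterov's method [18] with error feedback, following the idea of ADOM [9].

Set $\alpha_j=j/(4l)$, $\Gamma_j=j(j+1)/(8l)$, $x_0=z_0=C$ and $\eta_0=0$. In epoch $j$, compute

$$
\begin{aligned}
y_j&=(\Gamma_{j-1}x_{j-1}+\alpha_jz_{j-1})/\Gamma_j,&u_j&=\eta_{j-1}+\alpha_j\nabla G(y_j),\\
x_j&=y_j-l^{-1}Q_j\nabla G(y_j),&z_j&=z_{j-1}-Q_ju_j,\qquad\eta_j=M_ju_j.
\end{aligned}\tag{16}
$$

Each agent evaluates one gradient per epoch and broadcasts two vectors per round. The output after round $T$ is $X(T)=x_{K(T)}$.

**Theorem 3.** On every admissible network and for every signal, the outputs of (16) are feasible and

$$G(X(T))-G^*\le\frac{8lR^2}{(K(T)+1)^2}.$$

If all $g_i$ are $\mu$-strongly convex, put $\kappa=l/\mu$ and restart (16) from its output every $K_0=\lceil6\sqrt\kappa\rceil$ epochs. Then $\|X(T)-X^*\|\le2^{-\lfloor K(T)/K_0\rfloor}R$.

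*Proof.* By Lemmas 2 and 4, $Q_j=PQ_j=Q_jP$ and $\|PM_jv\|\le\|Pv\|/4$. Hence $x_j,y_j,z_j$ are feasible. With $d_j=P\nabla G(y_j)$, smoothness gives

$$G(x_j)\le G(y_j)-\frac{\|d_j\|^2-\|d_j-Q_jd_j\|^2}{2l}\le G(y_j)-\frac{15}{32l}\|d_j\|^2. \tag{17}$$

Convexity and $\Gamma_j=\Gamma_{j-1}+\alpha_j$ give

$$\Gamma_j\big(G(y_j)-G^*\big)\le\Gamma_{j-1}\big(G(x_{j-1})-G^*\big)+\alpha_j\langle d_j,z_{j-1}-X^*\rangle. \tag{18}$$

The point $\hat z_j=z_j-P\eta_j$ satisfies $\hat z_j=\hat z_{j-1}-\alpha_jd_j$. The last term of (18) therefore equals

$$\tfrac12\|\hat z_{j-1}-X^*\|^2-\tfrac12\|\hat z_j-X^*\|^2+\tfrac12\alpha_j^2\|d_j\|^2+\alpha_j\langle d_j,P\eta_{j-1}\rangle.$$

Also $\|P\eta_{j-1}\|\le\sum_{i<j}4^{i-j}\alpha_i\|d_i\|$, so Cauchy–Schwarz yields

$$\sum_{j\le K}\alpha_j\langle d_j,P\eta_{j-1}\rangle\le\frac13\sum_{j\le K}\alpha_j^2\|d_j\|^2.$$

Combining (17) with (18) and summing,

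$$\Gamma_K\big(G(x_K)-G^*\big)\le\frac{R^2}2+\sum_{j\le K}\Big(\frac56\alpha_j^2-\frac{15\Gamma_j}{32l}\Big)\|d_j\|^2\le\frac{R^2}2.$$

Thus $G(x_K)-G^*\le4lR^2/(K(K+1))$ for $K\ge1$. For $K=0$, smoothness and $P\nabla G(X^*)=0$ give $G(C)-G^*\le lR^2/2$. This proves the first claim.

Under strong convexity, $G(x)-G^*\ge\mu\|x-X^*\|^2/2$ for feasible $x$. A run of $K_0$ epochs therefore multiplies the squared distance by at most $8\kappa/K_0^2<1/4$. ∎

A matching lower bound needs one family of $r$ graphs that obstructs communication in every epoch. It is obtained by taking a product of the trees in Lemma 3. The costs adapt the chain constructions of [6], [18].

**Theorem 4.** There are absolute constants $c,c'>0$ such that the following hold for every $\chi\ge2$, every signal and every $T$.

(i) There are an admissible network and an instance of (1) with $l$-smooth convex costs and $R>0$ on which every linear-span algorithm with feasible output satisfies

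$$G(X(T))-G^*\ge\frac{c\,lR^2}{(K(T)+1)^2}.$$

(ii) For $\kappa=l/\mu\ge2$, there are an admissible network and an instance with $l$-smooth, $\mu$-strongly convex costs and $R>0$ on which every linear-span algorithm satisfies

$$\|X(T)-X^*\|\ge\frac R{2\kappa}\exp\Big(-\frac{c'(K(T)+1)}{\sqrt\kappa}\Big).$$

*Proof.* The first $T$ rounds form $J=K(T)+1$ epochs, the last of which is incomplete or empty.

*The network.* Apply Lemma 3 to each epoch $v$, with parameter $3\chi/4$ and with $\pi_0$ equal to four times the gain. The resulting operators $\mathcal L_p^v$ have nontrivial spectra in a common interval $[\lambda,\Lambda]$, where $\Lambda/\lambda=15\chi/16$.

The operator $W_p^v=I-\mathcal L_p^v/\Lambda$ is positive semidefinite, so its diagonal is nonnegative. It is therefore a reversible stochastic matrix with nontrivial spectrum in $[0,1-\lambda/\Lambda]$. The same holds for $W_p=\bigotimes_{v=1}^JW_p^v$ with the product masses. Hence $\Lambda(I-W_p)$ defines a mass graph with nontrivial spectrum in $[\lambda,\Lambda]$. Its adjacent vertices are equal or adjacent in every coordinate. Lemma 1 gives an admissible network.

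Call an agent a *source* for epoch $v$ if its $v$th coordinate is $0$, and a *sink* if that coordinate is the last vertex. By Lemma 3(b), no information travels from a source to a sink within that epoch. By Lemmas 3(a) and 4, the sources and the sinks each form a fraction at least $3c_0$ of the agents, for an absolute $c_0>0$.

*The costs.* Take $n$ large, $s=\lceil c_0n\rceil$ and $m=4J+2$. Successively choose sets $\mathcal A_1,\dots,\mathcal A_{m-1}$ of $s$ agents, with consecutive sets disjoint. For $v\le J$, choose $\mathcal A_{2v-1}$ among the sources and $\mathcal A_{2v}$ among the sinks of epoch $v$. This is possible because each candidate set has at least $2s$ agents.

Put $\mu=0$ in case (i), and define $C_i=e_1$ and $g_i(x)=x^TH_ix/2$, where

$$H_i=lI-\frac{l-\mu}2\sum_{j:\,i\in\mathcal A_j}(e_j-e_{j+1})(e_j-e_{j+1})^T.$$

The coordinate pairs belonging to one agent are disjoint, so every eigenvalue of $H_i$ is $\mu$ or $l$. Every feasible point has $C$ as its projection onto the consensus subspace. Hence $R\le\|\bar X\|$ for every optimal $\bar X$.

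*The reachable coordinates.* Let $E_j=\operatorname{span}\{e_1,\dots,e_j\}$. Local computations of agent $i$ preserve $E_j$ unless $i\in\mathcal A_j$. Suppose all memories lie in $E_{2v-1}$ when epoch $v$ starts, as they do for $v=1$.

Only a source can generate a vector outside $E_{2v-1}$ from vectors inside it. The memories of the sinks therefore remain in $E_{2v-1}$ throughout the epoch, including the computations after its last round. Since $\mathcal A_{2v}$ consists of sinks, no memory leaves $E_{2v}$. By induction,

$$X_i(T)\in E_{2J}\quad\text{for all }i. \tag{19}$$

*Case (i).* Here $g_i(x)=l\|\Pi_ix\|^2/2$, where $\Pi_i$ averages the entries in each coordinate pair of agent $i$. This map preserves $\mathbf 1^Tx$, so $g_i(x)\ge l(\mathbf 1^Tx)^2/(2m)$. Feasibility gives $\sum_i\mathbf 1^TX_i=n$, and hence $G(X)\ge nl/(2m)$. Equality holds at the feasible point

$$\bar X_i=\frac{\mathbf 1}m+\frac ns\sum_{j:\,i\in\mathcal A_j}\Big(1-\frac jm\Big)(e_j-e_{j+1}).$$

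Thus $G^*=nl/(2m)$ and $R^2\le\|\bar X\|^2\le n/m+2n^2m/(3s)\le n^2m/s$.

By (19), each $\Pi_iX_i(T)$ is supported on the first $2J+1=m/2$ coordinates. The same argument then gives $G(X(T))\ge nl/m$. In particular, $C$ is not optimal. Therefore

$$G(X(T))-G^*\ge\frac{nl}{2m}\ge\frac{c_0\,lR^2}{2m^2},$$

which proves (i).

*Case (ii).* Optimality gives $X_i^*=H_i^{-1}y$ for a common price vector $y$. Feasibility becomes

$$(I+\zeta\Delta)y=le_1,\qquad\zeta=\frac{s(\kappa-1)}{2n}\ge\frac{c_0\kappa}4,$$

where $\Delta$ is the Laplacian of the path on $m$ vertices. The entries $y_j$ are a common positive multiple of $\cosh\big(\nu(m+\tfrac12-j)\big)$, where $2\zeta(\cosh\nu-1)=1$. In particular, $\nu\le\zeta^{-1/2}$ and $y_{j+2J}\ge e^{-2\nu J}y_j$ for $j\le2J$.

Let $y'$ be the component of $y$ orthogonal to $E_{2J}$. Then $\|y\|^2\le2e^{4\nu J}\|y'\|^2$. At least $n/2$ agents lie outside $\mathcal A_{2J}$. For each of them, $H_i$ preserves $E_{2J}$ and its orthogonal complement, so (19) gives $\|X_i(T)-X_i^*\|\ge\|y'\|/l>0$. This also applies to the output $C$, so $R>0$. Since $R\le\sqrt n\|y\|/\mu$,

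$$\|X(T)-X^*\|^2\ge\frac{n\|y'\|^2}{2l^2}\ge\frac{R^2}{4\kappa^2}e^{-4\nu J}.$$

This proves (ii). ∎

*Remark 4.* For $\chi\ge2$, Theorems 3 and 4 and (15) show that the minimax error of feasible linear-span algorithms is $\asymp lR^2/(1+\ln N(T))^2$ for each signal. By Theorem 2, the smallest value of $1+\ln N(T)$ over signals is $\asymp1+\gamma T$. As $\varepsilon\to0$, the optimal worst-case numbers of rounds are therefore

$$\Theta\Big(\sqrt{\chi\min\{r,\chi\}}\,\sqrt{lR^2/\varepsilon}\Big)\qquad\text{and}\qquad\Theta\Big(\sqrt{\chi\min\{r,\chi\}}\,\sqrt\kappa\,\ln\frac1\varepsilon\Big).$$

The first is for objective error $\varepsilon$ with convex costs. The second is for relative distance $\varepsilon$ with strongly convex costs and $\kappa\ge2$.

## IV. Numerical Examples

The values in this section are evaluations of (3) and (11), and involve no simulation.

For $\chi=3$ and $T=3$, the signals $(1,1,1)$, $(1,1,2)$, $(1,2,1)$ and $(1,2,3)$ have exact minimax averaging errors $1/26$, $1/14$, $1/11$ and $1/8$. The middle two signals use the same graphs equally often, so the order of switching matters. The last two both switch at every round, so dwell time alone does not determine the optimal error.

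Table II lists $\ln(10)/\gamma$, the optimal asymptotic number of rounds per decimal digit of averaging accuracy under the worst signal.

**TABLE II: Optimal rounds per digit**

| | $r=1$ | $r=2$ | $r=3$ | $r=10$ | $r\to\infty$ |
|---|---|---|---|---|---|
| $\chi=10^2$ | 11.5 | 16.2 | 19.8 | 35.8 | 115 |
| $\chi=10^4$ | 115 | 163 | 199 | 364 | 11513 |

With three graphs, the number used in the example of [4], arbitrary switching costs a factor of about $\sqrt3$ relative to a fixed graph. At $\chi=10^4$, the optimal rate for unrestricted time-varying graphs requires about $58$ times as many rounds as the three-graph rate.

## V. Conclusion

This paper determined the cost of arbitrary observed switching among $r$ connected undirected graphs with known spectral bounds. Keeping separate Chebyshev variables for each graph yields a conserved energy and the exact minimax averaging error for every signal. The worst-case rate solves $\tanh(\gamma/2)\tanh(r\gamma/2)=1/\chi$. For $\chi\ge2$, the same gain determines the optimal rates of linear-span algorithms for smooth convex costs with feasible outputs, and for strongly convex costs with $\kappa\ge2$. The optimal rate remains open when agents see only their own links and cannot identify the active graph from them.
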